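\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\pcas}{{\sf PCAS}}
\newcommand{\ptree}{{\sf PTREE}}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}

\title{Differentially Private Online Learning without Sensitivity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner publishes a new model after every example, so each example can affect a long sequence of outputs. The generic method of Jain, Kothari and Thakurta makes such a learner differentially private if its worst-case sensitivity is small, at a cost that grows as $\sqrt T$ over $T$ steps. We show that a bound on the learner's \emph{memory} can replace the bound on its sensitivity, and that the cost is then polylogarithmic in $T$.

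Let $\A$ be any deterministic online algorithm with $s$ bits of memory and outputs in $\re^d$. We construct an $\epsilon$-differentially private algorithm whose output at every step is, with high probability, a convex combination of outputs that $\A$ itself would produce if at most $k=\poly(s,d,\log T)/\epsilon$ inputs were erased. The error is therefore governed by the stability of $\A$ on the data it actually receives, even if that data is chosen adaptively. The same framework preserves the numerical guarantees of any randomized streaming algorithm, up to the replacement of $k$ inputs. When replacements are allowed for a deterministic algorithm, its entire memory state can be published with $k=O((s+\log T)\log^2T/\epsilon)$. In all three settings $k=\Omega(s/\epsilon)$ is necessary. The constructions are not computationally efficient.
\end{abstract}

\section{Introduction}
A service that learns from its users usually updates its model as their records arrive. Anyone who watches the successive models can compare them, and may learn far more about one record than a single model would reveal.

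Consider a service that maintains a least squares fit. On ordinary data the fit is very stable: dropping a few records hardly moves it. Its worst-case sensitivity is nevertheless enormous, because the design could be nearly singular or one record could be an extreme outlier. The service would like to keep its algorithm, and to lose accuracy only at those moments when the answer really does hinge on a few people.

Jain, Kothari and Thakurta \cite{JKT} gave a generic conversion from online learners to differentially private ones. It assumes that changing one input moves the $t$-th model by at most $\lambda/t$, on every input sequence. It then perturbs each model by about $\lambda\sqrt{dT}/t$, which is as much as changing $\sqrt{dT}$ inputs could do. For regularized, bounded least squares they obtained polylogarithmic regret by using the fact that the learner's state consists of two running sums. They asked whether their dependence on $T$ and $d$ can be improved, and later work did improve it by designing new learners. We return to the conversion problem itself: \emph{which property of a given online algorithm allows its outputs to be published privately at a polylogarithmic cost?}

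We show that small memory is enough. The state need not be a sum, the updates need not be continuous or commutative, and no sensitivity bound is needed. Write $z_{\le t}^S$ for the first $t$ inputs with the positions in $S$ erased. Our main result converts any deterministic $s$-bit algorithm $\A$ into a private one whose outputs satisfy
\begin{equation}\label{eq:main}
\hat\x_{t+1}\in\conv\big\{\A(z_{\le t}^S):|S|\le k\big\}\quad\text{for all }t\le T,\qquad k=\poly(s,d,\log T)/\epsilon .
\end{equation}
For every convex cost function, the private model is thus no worse than the worst leave-$k$-out model of the original learner.

\subsection{Related Work}
\emph{Private online learning.} The algorithms of \cite{TS,KMS} privatize sums of gradients, and \cite{TS} obtains polylogarithmic regret for strongly convex costs. Asi et al.\ \cite{AKLT} convert lazy learners whose distributions change by a bounded ratio at each step. See \cite{Few} for recent near-optimal rates. These results control regret for a class of bounded or Lipschitz losses. They do not reproduce the behavior of an arbitrary given algorithm.

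\emph{Continual observation.} Running sums can be released with polylogarithmic error by the tree method \cite{DNPR,CSS}. Even among statistics of sensitivity one, some require error polynomial in $T$ \cite{JRSS,JKRSS}. Allowing multiplicative error avoids this for particular statistics \cite{ACS}. Blocki et al.\ \cite{BGMZ} privatize a single output of a tunable approximation algorithm for a function of low sensitivity. Gogate et al.\ \cite{GTZ} study black-box conversions for continual release that keep the space sublinear. We bound only the memory of the given algorithm; our private algorithms may use much more.

\emph{Instance-dependent accuracy.} For a single release, the inverse sensitivity mechanism \cite{AD} returns the value of a function on a nearby dataset. Fang et al.\ \cite{FDY} for monotone functions, and Linder et al.\ \cite{LRSS} for general real-valued functions, need only consider datasets obtained by removing records. These are the closest precedents for \eqref{eq:main}. Repeating such a mechanism at every step makes $k$ polynomial in $T$. Instance-dependent bounds under continual observation are known for specific aggregates such as sums \cite{DLY}. We know of no earlier such bound, polylogarithmic in $T$, for general online algorithms.

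\emph{Borrowed ideas.} Our dyadic schedule comes from \cite{DNPR,CSS}. Paying privacy only for the mistakes of a learner is the idea of \cite{RR,HR}. Our treatment of erasures is inspired by \cite{FDY,LRSS}. Lemma~\ref{lem:handover} combines a generalization bound with the minimax theorem, as in \cite{MY}. Center points were used for privacy in \cite{BMNS}. Feldman and Xiao \cite{FX} relate pure privacy to one-way communication in offline learning.

\subsection{Our Contributions}
\begin{enumerate}
\item We give a framework for publishing the outputs of any algorithm with bounded memory (Section~\ref{sec:frame}). It uses a cascade of learners, each seeing a shorter suffix of the input than the previous one. The main new device, the \emph{failing run}, lets us test these learners privately although they are themselves unstable.
\item We prove \eqref{eq:main} for every deterministic algorithm (Theorem~\ref{thm:erase}). If the guarantee is needed only coordinate by coordinate, $k$ depends logarithmically on $d$.
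\item We show that a randomized streaming algorithm can be made private with no loss in its approximation factor, up to the replacement of a few inputs (Theorem~\ref{thm:rand}).
\item We publish the exact state of a deterministic algorithm on a stream with $\tilde O(s/\epsilon)$ replaced inputs (Theorem~\ref{thm:tree}). This is optimal up to logarithmic factors (Theorem~\ref{thm:lower}).
\item We derive guarantees for online convex programming and for least squares (Section~\ref{sec:app}).
\end{enumerate}

\section{Preliminaries}
\subsection{Online Algorithms with Bounded Memory}
Inputs $z_1,\dots,z_T$ come from a finite set $\Z$ that contains a null record $\bot$. None of our bounds depends on $|\Z|$.

\begin{defn}[Memory]
An online algorithm $\A$ has \emph{$s$ bits of memory} if it has a set of at most $2^s$ states and works as follows. It draws a seed $\omega$ from a finite probability space and starts in a fixed state. Its state at step $t$ is a function of $t$, $\omega$, $z_t$ and the previous state. Its output at step $t$ is a function of $t$, $\omega$ and the current state.
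\end{defn}

The seed and the clock are not charged to the memory. We write $\sigma(p,\omega)$ and $\A(p,\omega)$ for the state and the output after reading the string $p$. We omit $\omega$ when $\A$ is deterministic.

\subsection{Differential Privacy}
\begin{defn}[$\epsilon$-differential privacy \cite{DMNS,DNPR}]
Two input sequences are \emph{neighbors} if they differ in at most one position. An online algorithm is \emph{$\epsilon$-differentially private} if passing to a neighbor changes the probability of any set of complete output sequences by a factor of at most $e^\epsilon$.
\end{defn}

Our private algorithms have finitely many possible output sequences, so this also gives privacy against adaptively chosen inputs. Indeed, once the adversary's coins and the outputs are fixed, so are the two neighboring input sequences.

A real function of the input has \emph{sensitivity one} if its values on neighbors differ by at most one. We use two standard facts. Here $\Lap(b)$ is the Laplace distribution with scale $b$.

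\begin{lemma}[Sparse vector {\cite[Theorem 3.23]{DR}}]\label{lem:svt}
Let $h_1,\dots,h_n$ have sensitivity one. Draw $\theta\sim\Lap(2/\epsilon_0)$ and $\nu_1,\dots,\nu_n\sim\Lap(4/\epsilon_0)$ independently. Reporting the first $l$ with $h_l+\nu_l\ge\theta$, or that there is none, is $\epsilon_0$-differentially private.
\end{lemma}

\begin{lemma}[Exponential mechanism \cite{MT}]\label{lem:em}
Let $h_\sigma$ have sensitivity one for each $\sigma$ in a fixed finite set. Sampling $\sigma$ with probability proportional to $\exp(-\epsilon_0h_\sigma/2)$ is $\epsilon_0$-differentially private.
\end{lemma}

\subsection{Notation}
Throughout, $T\ge2$, $s\ge1$, $\epsilon\in(0,1]$, and $\beta\in(0,1)$ is the failure probability. We put $D=\lfloor\log_2T\rfloor+1$, so that $2^D>T$. Strings are concatenated by juxtaposition, $\varnothing$ is the empty string, and $d_H$ is the Hamming distance between strings of equal length. We write $z_{(a,t]}=z_{a+1}\cdots z_t$ and $z_{\le t}=z_{(0,t]}$. For a set $S$ of positions of $q$, the string $q^S$ is $q$ with those positions \emph{erased}, that is, set to $\bot$. A \emph{belief at time $a$} is a probability distribution on $\Z^a$.

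\section{Private Simulation of Online Algorithms}\label{sec:frame}
Fix an algorithm $\A$ with $s$ bits of memory. For each $t$, fix a family $\Ev_t$ of at most $m$ sets of outputs, which we call \emph{properties}. Our framework publishes a belief $\mu_t$ at every time $t$. The aim is that each property that holds robustly around the true input also holds for most strings drawn from $\mu_t$.

The framework has levels $0,\dots,D$. Level $j$ sees only the inputs after its start time $a_j$. Level $0$ sees everything. Level $D$ sees nothing, so its belief can be published. Each level judges properties by a score, and we require two conditions of these scores.

\begin{defn}[Ladder]\label{def:ladder}
Let $0<\gamma\le1/2$. A \emph{$\gamma$-ladder} consists of scores $\phi_j(p;q,E)\in[0,1]$, for $0\le j\le D$, strings $p,q$ with $1\le|pq|\le T$, and $E\in\Ev_{|pq|}$. For a belief $\mu$, put $\phi_j(\mu;q,E)=\E_{p\sim\mu}\phi_j(p;q,E)$. The scores must satisfy:
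\begin{itemize}
\item \emph{Memory.} For all $j,a,q,E$ there is a $[0,1]$-valued function $\psi$ such that $\phi_j(p;q,E)=\E_\omega\,\psi(\omega,\sigma(p,\omega))$ for all $p\in\Z^a$.
\item \emph{Hand-over.} For all $j\ge1$ and all strings $p,u$ with $|pu|\le T$, there is a belief $\mu'$ at time $|pu|$ such that
\begin{equation}\label{eq:hand}
\phi_j(\mu';q,E)\ge\phi_{j-1}(p;uq,E)-\gamma\qquad\text{for all }q,E.
\end{equation}
\end{itemize}
\end{defn}

By averaging, \eqref{eq:hand} can also be met when $p$ is replaced by a belief. Given a ladder and a number $c\in(0,1]$, we set
\begin{gather*}
M=\lceil s/\gamma^2\rceil,\qquad N=DM(M+2),\qquad \kappa=\Big\lceil\frac{8N}{\epsilon}\ln\frac{2TDMm}{\beta}\Big\rceil,\\
c_j=c-2j\gamma,\qquad k_j=4\kappa M(D-j),\qquad k_*=k_0+2\kappa .
\end{gather*}
Note that $k_*$ does not depend on the scores. For $\gamma=\eta/(2D)$ with $0<\eta\le1$,
\begin{equation}\label{eq:kstar}
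k_*=O\Big(\frac{s^3\log^8T}{\eta^6\epsilon}\,\log\frac{sTm}{\eta\beta}\Big).
\end{equation}

\paragraph{The learner.} For a belief $\mu$, let $P_\mu$ be the joint law of $(\omega,\sigma(p,\omega))$, where $p\sim\mu$ is independent of $\omega$. Let $H(\mu)\in[0,s\ln2]$ be the conditional entropy of the state given the seed. Define $\Fit_{j,a}\big((w_1,E_1),\dots,(w_n,E_n)\big)$ to be a belief at time $a$ that maximizes $H$ subject to
\begin{equation}\label{eq:fit}
\phi_j(\mu;w_l,E_l)\ge c_j+\gamma\qquad(1\le l\le n).
\end{equation}
Ties are broken by a fixed rule. If \eqref{eq:fit} is infeasible, $\Fit$ returns a fixed belief.

It would be natural to train level $j$ on the inputs it has seen. Its belief would then be an unstable function of private data, and we could not test it privately. Instead, each level stores only a public list of \emph{corrections} $(t,E)$. We measure how far the data is from a string near which every one of these corrections is a real mistake of the learner.

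\begin{defn}[Failing run]\label{def:run}
Fix a level $j$, a time $a$, and a list $\Li=\langle(t_1,E_1),\dots,(t_n,E_n)\rangle$ with $a=t_0\le t_1\le\dots\le t_n$ and $E_l\in\Ev_{t_l}$. A \emph{failing run} for $\Li$ consists of a \emph{base} $b\in\Z^{t_n-a}$ and \emph{witnesses} $w_l\in\Z^{t_l-a}$ such that, for $1\le l\le n$,
\[
d_H(w_l,b_{\le t_l-a})\le k_j\quad\text{and}\quad
\phi_j\Big(\Fit_{j,a}\big((w_1,E_1),\dots,(w_{l-1},E_{l-1})\big);w_l,E_l\Big)<c_j .
\]
Let $\Delta_{j,a}(\Li)$ be the minimum of $d_H(b,z_{(a,t_n]})$ over all failing runs, or $\infty$ if there is none. For the empty list it is $0$.
\end{defn}

At step $t$, the \emph{confidence} in $E$ of level $j$, with start time $a_j$ and list $\Li_j$, is
\begin{equation}\label{eq:conf}
g_j(E)=\min\Big\{4\kappa,\ \max\big\{0,\ \Delta_{j,a_j}\big(\Li_j\circ(t,E)\big)-4\kappa|\Li_j|\big\}\Big\},
\end{equation}
where $\circ$ appends an entry. Algorithm~\ref{alg:cas} corrects a level that lacks confidence in a property in which the preceding level is confident. To \emph{restart} level $j$ at step $t$ means to set $a_j=t$, to empty $\Li_j$, and to draw a new threshold $\theta_j\sim\Lap(2N/\epsilon)$.

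\begin{algorithm}[tb]
\caption{Private Cascade (\pcas)}\label{alg:cas}
\begin{algorithmic}[1]
\STATE {\bf Input:} a $\gamma$-ladder for $\A$, and the sequence $z_1,\dots,z_T$
\STATE {\bf Parameters:} $c$, $\epsilon$, $\beta$
\STATE Restart levels $0,\dots,D$ at step $0$
\FOR{$t=1$ to $T$}
\STATE Receive $z_t$. Restart every level $j\ge1$ for which $2^{D-j}$ divides $t$
\FOR{$j=1$ to $D$}
\WHILE{$|\Li_j|<M$}
\STATE {\bf Test:} go through $E\in\Ev_t$ in a fixed order, with a fresh $\nu\sim\Lap(4N/\epsilon)$ for each. Stop and raise an \emph{alarm} as soon as $\min\{g_{j-1}(E),\,4\kappa-g_j(E)\}-\kappa+\nu\ge\theta_j$
\STATE If there was no alarm, leave the while loop
\STATE {\bf Correct:} append $(t,E)$ to $\Li_j$, redraw $\theta_j$, and restart levels $j+1,\dots,D$
\ENDWHILE
\ENDFOR
\STATE Output $\mu_t=\Fit_{D,t}\big((\varnothing,E_1),\dots,(\varnothing,E_n)\big)$, where $\Li_D=\langle(t,E_1),\dots,(t,E_n)\rangle$
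\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{life} of a level is the period from one restart to the next, or to the end. Whenever level $j-1$ is restarted or corrected, level $j$ is restarted. Hence $a_{j-1}\le a_j$, all entries of $\Li_{j-1}$ have times at most $a_j$, and the pair $(a_{j-1},\Li_{j-1})$ is constant during a life of level $j$. Level $0$ always has $a_0=0$ and an empty list. Level $D$ is restarted at every step.

\subsection{Privacy Analysis for \pcas}
\begin{thm}[\pcas\ Privacy]\label{thm:priv}
\pcas\ is $\epsilon$-differentially private.
\end{thm}
\begin{proof}
The outputs are determined by the transcript of test outcomes, so fix a transcript. It determines the order of the tests, and all start times and lists. The set of bases of failing runs for a given list does not depend on the input. Therefore $g_j(E)$ is a function of $z_{(a_j,t]}$ with sensitivity one. The statistic in a level-$j$ test at step $t$ is thus a fixed function of $z_{(a_{j-1},t]}$, also with sensitivity one.

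Call the tests that share one draw of a threshold a \emph{session}. A session contains at most one alarm, in its last test. Different sessions use independent noise, so the probability of the transcript is a product with one factor per session. By Lemma~\ref{lem:svt}, each factor changes by at most $e^{\epsilon/N}$ between neighbors. It suffices to show that at most $N$ factors depend on a given input $z_\tau$.

A level-$j$ test at step $t$ depends on $z_\tau$ only if $a_{j-1}<\tau\le t$. All such tests lie in one life of level $j-1$, namely the one in progress when $z_\tau$ arrives. Within that life, level $j$ is restarted at most $M$ times by corrections of level $j-1$. It is restarted at most once by Step 5: of two consecutive multiples of $2^{D-j}$, one is a multiple of $2^{D-j+1}$, which either ends the life or, for $j=1$, exceeds $T$. So that life contains at most $M+2$ lives of level $j$. Each of these has at most $M$ sessions, one for each list length $0,\dots,M-1$. Summing over $j=1,\dots,D$ gives $N$.
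\end{proof}

\subsection{Utility Analysis for \pcas}
We first bound the length of a failing run whose constraints can all be met.

\begin{lemma}[Mistake Bound]\label{lem:mist}
If the witnesses of a failing run of length $n$ make \eqref{eq:fit} feasible, then $n<M$.
\end{lemma}
\begin{proof}
Let $\pi_l$ be the belief returned by $\Fit$ on the first $l$ pairs. Then $\phi_j(\pi_{l-1};w_l,E_l)<c_j$ and $\phi_j(\pi_l;w_l,E_l)\ge c_j+\gamma$. By the memory condition, $P_{\pi_{l-1}}$ and $P_{\pi_l}$ are at total variation distance at least $\gamma$. Let $\bar\pi=(\pi_{l-1}+\pi_l)/2$. Pinsker's inequality gives
\[
H(\bar\pi)-\tfrac12H(\pi_{l-1})-\tfrac12H(\pi_l)=\tfrac12\mathrm{KL}(P_{\pi_{l-1}}\|P_{\bar\pi})+\tfrac12\mathrm{KL}(P_{\pi_l}\|P_{\bar\pi})\ge\gamma^2/2 .
\]
The belief $\bar\pi$ satisfies the first $l-1$ constraints, so $H(\bar\pi)\le H(\pi_{l-1})$. Hence $H(\pi_l)\le H(\pi_{l-1})-\gamma^2$. Summing over $l$ gives $n\gamma^2\le s\ln2<M\gamma^2$.
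\end{proof}

In one step, a level makes at most $M$ passes over $\Ev_t$, so there are at most $TDMm$ tests in all. We may regard a threshold as drawn when it is first used. Then at most $2TDMm$ noise values are drawn, and each has magnitude at least $\kappa/2$ with conditional probability at most $e^{-\kappa\epsilon/(8N)}$. With probability at least $1-\beta$, all of them are smaller. Call this event $\mathcal G$. On $\mathcal G$, every level-$j$ test satisfies
\begin{align}
\text{alarm}\quad&\Longrightarrow\quad g_{j-1}(E)>0\ \text{ and }\ g_j(E)<4\kappa,\label{eq:alarm}\\
\text{no alarm}\quad&\Longrightarrow\quad g_{j-1}(E)<2\kappa\ \text{ or }\ g_j(E)>2\kappa.\label{eq:quiet}
\end{align}
A list is either empty or was produced by an alarm. So \eqref{eq:conf} and \eqref{eq:alarm} show that on $\mathcal G$, at all times and levels,
\begin{equation}\label{eq:inv}
\Delta_{j,a_j}(\Li_j)\le4\kappa|\Li_j| .
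\end{equation}

\begin{lemma}[Few Corrections]\label{lem:few}
On $\mathcal G$, no list ever reaches length $M$.
\end{lemma}
\begin{proof}
Fix a life of a level $j\ge1$. Let $n=|\Li_{j-1}|$, which is constant during this life. By \eqref{eq:inv}, $\Li_{j-1}$ has a failing run whose base is within distance $4\kappa n$ of the true inputs. Fix one. Let $\mu^\circ$ be the belief that $\Fit_{j-1,a_{j-1}}$ returns on all its $n$ pairs. Extend its base by the true inputs up to time $a_j$, and call the result $u$.

We claim that for every entry $(t,E)$ added to $\Li_j$ in this life,
\begin{equation}\label{eq:real}
\phi_{j-1}(\mu^\circ;uq,E)\ge c_{j-1}\qquad\text{whenever }d_H(q,z_{(a_j,t]})\le k_{j-1}.
\end{equation}
Suppose that some $q$ violates this. Take the base $u\,z_{(a_j,t]}$, the $n$ old witnesses, and the new witness $uq$. They form a failing run for $\Li_{j-1}\circ(t,E)$ whose base is within distance $4\kappa n$ of the true inputs. Then $g_{j-1}(E)=0$, which contradicts \eqref{eq:alarm}.

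Apply the hand-over condition to $\mu^\circ$ and $u$. It gives a single belief $\mu'$ at time $a_j$ such that
\[
\phi_j(\mu';q,E)\ge c_{j-1}-\gamma=c_j+\gamma
\]
for all the entries $(t,E)$ and strings $q$ in \eqref{eq:real}. By \eqref{eq:inv}, $\Li_j$ has a failing run whose base is within distance $4\kappa M$ of the true inputs. Its witnesses are within distance $k_j+4\kappa M=k_{j-1}$ of the true inputs. So $\mu'$ satisfies \eqref{eq:fit} for these witnesses, and Lemma~\ref{lem:mist} gives $|\Li_j|<M$.
\end{proof}

\begin{thm}[\pcas\ Utility]\label{thm:util}
With probability at least $1-\beta$, even for adaptively chosen inputs, the following holds for all $t\le T$ and $E\in\Ev_t$. If $\phi_0(\varnothing;w,E)\ge c$ for every $w$ with $d_H(w,z_{\le t})\le k_*$, then
\[
\phi_D(\mu_t;\varnothing,E)\ge c-2D\gamma .
\]
\end{thm}
\begin{proof}
Assume $\mathcal G$, and consider the end of step $t$. The only belief at time $0$ is the point mass on $\varnothing$. By hypothesis, a level-$0$ failing run for $\langle(t,E)\rangle$ has its witness at distance more than $k_*$ from $z_{\le t}$. Its base is then at distance more than $k_*-k_0=2\kappa$. Thus $g_0(E)\ge2\kappa$.

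By Lemma~\ref{lem:few}, the while loop of each level $j$ ended with a complete pass that raised no alarm. Levels $j-1$ and $j$ did not change during the rest of the step. Applying \eqref{eq:quiet} for $j=1,\dots,D$ in turn gives $g_D(E)>2\kappa$.

Since $a_D=t$, all bases and witnesses of level $D$ are empty strings. By \eqref{eq:inv} they form a failing run for $\Li_D$, and $\Fit$ returns $\mu_t$ on it. If $\phi_D(\mu_t;\varnothing,E)<c_D$, this run extends to $\Li_D\circ(t,E)$. That would give $g_D(E)=0$, a contradiction.
\end{proof}

\subsection{Deterministic Algorithms: a Leave-$k$-out Guarantee}\label{sec:det}
Theorem~\ref{thm:util} refers to all strings near the input, including those with arbitrary substituted records. One such record can ruin a mean or a regression. We now build a ladder for which only erasures matter.

Let $\A$ be deterministic and let $0<\eta<1/2$. Put
\[
\gamma=\frac{\eta}{2D},\qquad c=1,\qquad B=\lceil s/\gamma\rceil,\qquad \rho_j=k_*\big(1+(D-j)B\big).
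\]
Define $\phi_j(p;q,E)=1$ if there is a set $S$ of at most $k_*$ positions of $q$ such that
\begin{equation}\label{eq:force}
\A(p\,q^{S'})\in E\quad\text{for every set $S'\supseteq S$ of at most $\rho_j$ positions of $q$.}
\end{equation}
We call such an $S$ a \emph{certificate}. If there is none, $\phi_j(p;q,E)=0$.

\begin{lemma}[Erasure Ladder]\label{lem:handover}
These scores form a $\gamma$-ladder.
\end{lemma}
\begin{proof}
For $p$ of a given length, \eqref{eq:force} depends on $p$ only through $\sigma(p)$. This is the memory condition.

For the hand-over, fix $j,p,u$. Let $Q$ be the finite set of pairs $(q,E)$ with $\phi_{j-1}(p;uq,E)=1$. We may assume that $Q$ is nonempty. Say that $p'\in\Z^{|pu|}$ \emph{serves} $(q,E)$ if $\phi_j(p';q,E)=1$.

We first show that any $B$ members of $Q$ are served by a common string. Choose a certificate for each, and split it into a part in $u$ and a part in $q$. Let $U$ be the union of the parts in $u$, so that $|U|\le Bk_*$, and let $p'=p\,u^U$. Consider one of the members, and let $S$ be the part of its certificate in $q$. If $S'\supseteq S$ is a set of at most $\rho_j$ positions of $q$, then $U$ and $S'$ together contain the whole certificate. They have at most $Bk_*+\rho_j=\rho_{j-1}$ positions. Hence $\A(p'q^{S'})\in E$, and $p'$ serves this member with certificate $S$.

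Now let $\pi$ be any distribution on $Q$. Strings with the same state serve the same pairs, so there are at most $2^s$ different served sets. If each had $\pi$-measure below $1-\gamma$, then $B$ independent samples from $\pi$ would have a common server with probability at most $2^se^{-\gamma B}<1$. This contradicts the previous paragraph. So for every $\pi$, some string serves a set of measure at least $1-\gamma$. By the minimax theorem for finite games, there is a belief $\mu'$ that serves each member of $Q$ with probability at least $1-\gamma$. This proves \eqref{eq:hand} on $Q$. Outside $Q$ its right side is negative.
\end{proof}

We use two classical facts \cite{Mat}. Closed halfspaces cut out at most $(n+1)^{d+1}$ subsets of an $n$-point set in $\re^d$. Every finitely supported distribution on $\re^d$ has a \emph{center point}: a point such that each closed halfspace containing it has mass at least $1/(d+1)$.

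\begin{thm}[Leave-$k$-out Simulation]\label{thm:erase}
Let $\A$ be any deterministic online algorithm with $s$ bits of memory and outputs in $\re^d$. For each guarantee below there is an $\epsilon$-differentially private online algorithm, with output $\hat\x_{t+1}$ at step $t$, that meets it for all $t\le T$ simultaneously with probability at least $1-\beta$, even for adaptively chosen inputs.
\begin{enumerate}
\item[(a)] With $k=O\big(\epsilon^{-1}s^4d^7(sd+\log(T/\beta))\log^{10}T\big)$,
\[
\hat\x_{t+1}\in\conv\{\A(z_{\le t}^S):|S|\le k\}.
\]
\item[(b)] With $k=O\big(\epsilon^{-1}s^4(s+\log(dT/\beta))\log^{10}T\big)$, for every coordinate $i$,
\[
\min_{|S|\le k}\A_i(z_{\le t}^S)\ \le\ \hat x_{t+1,i}\ \le\ \max_{|S|\le k}\A_i(z_{\le t}^S).
\]
\end{enumerate}
\end{thm}
\begin{proof}
Run \pcas\ with the erasure ladder, and put $k=\rho_0=O(k_*sD^2/\eta)$. Let $\pi_t$ be the law of $\A(p)$ for $p\sim\mu_t$. We output a fixed function of $\pi_t$, so privacy follows from Theorem~\ref{thm:priv}. Let $K_t=\{\A(z_{\le t}^S):|S|\le k\}$.

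Suppose that $E\in\Ev_t$ contains $K_t$, and let $d_H(w,z_{\le t})\le k_*$. Let $S$ be the set of positions where $w$ and $z_{\le t}$ differ. For every $S'\supseteq S$ we have $w^{S'}=z_{\le t}^{S'}$. So $S$ is a certificate, and $\phi_0(\varnothing;w,E)=1$. At the other end, $\phi_D(p;\varnothing,E)$ is the indicator of $\A(p)\in E$. By Theorem~\ref{thm:util}, with probability at least $1-\beta$,
\begin{equation}\label{eq:mass}
\pi_t(E)\ge1-\eta\qquad\text{for all $t$ and all $E\in\Ev_t$ with }E\supseteq K_t .
\end{equation}

Let $Y_t$ be the set of the at most $2^s$ possible outputs of $\A$ at step $t$. For (a), let $\Ev_t$ consist of the intersections of $Y_t$ with closed halfspaces, so that $\log m=O(sd)$. Take $\eta=1/(d+2)$, and output a center point of $\pi_t$. If it lay outside $\conv K_t$, there would be two disjoint closed halfspaces, one containing it and the other containing $K_t$. Their masses would be at least $1/(d+1)$ and $1-\eta$, which sum to more than one.

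For (b), let $\Ev_t$ consist of the sets $\{y:y_i\le y'_i\}$ and $\{y:y_i\ge y'_i\}$ for $y'\in Y_t$ and $i\le d$, so that $m\le2d\,2^s$. Take $\eta=1/3$, and output a coordinatewise median of $\pi_t$. By \eqref{eq:mass}, coordinate $i$ has mass at most $1/3$ above the stated maximum and at most $1/3$ below the stated minimum. So its median lies between them. In both cases the bound on $k$ follows from \eqref{eq:kstar}.
\end{proof}

\subsection{Randomized Algorithms}
Theorem~\ref{thm:erase} applies to a randomized algorithm once its seed is fixed. For an algorithm based on hashing this may be of little use, since each seed can fail on some nearby input. We therefore use a ladder that averages over the seed.

\begin{thm}[Randomized Simulation]\label{thm:rand}
Let $\A$ be a randomized online algorithm with $s$ bits of memory and outputs in $G^d$, where $G\subset\re$ is finite. Suppose that for every string $w$ with $1\le|w|\le T$ and every coordinate $i$,
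\[
\Pr_\omega\big[\,\ell_i(w)\le\A_i(w,\omega)\le u_i(w)\,\big]\ge2/3 .
\]
There is an $\epsilon$-differentially private online algorithm such that, with probability at least $1-\beta$ and even for adaptively chosen inputs, for all $t$ and $i$,
\[
\min_{d_H(w,z_{\le t})\le k}\ell_i(w)\le\hat x_{t+1,i}\le\max_{d_H(w,z_{\le t})\le k}u_i(w),\qquad
k=O\Big(\frac{s^3\log^8T}{\epsilon}\log\frac{sTd|G|}{\beta}\Big).
\]
\end{thm}
\begin{proof}
Let $\Ev_t$ consist of the sets $\{y:y_i\le\tau\}$ and $\{y:y_i\ge\tau\}$ for $\tau\in G$ and $i\le d$. For every $j$, put $\phi_j(p;q,E)=\Pr_\omega[\A(pq,\omega)\in E]$. The memory condition holds because $\A(pq,\omega)$ is determined by $|p|$, $q$, $\omega$ and $\sigma(p,\omega)$. The hand-over holds with the point mass on $pu$.

Run \pcas\ with $c=2/3$ and $\gamma=1/(16D)$, and let $k=k_*$. Output a coordinatewise median of $\A(p,\omega)$, where $p\sim\mu_t$ is independent of $\omega$. Privacy follows from Theorem~\ref{thm:priv}. Let $\tau$ be the largest element of $G$ not exceeding the stated maximum. The property $\{y:y_i\le\tau\}$ has score at least $2/3$ on all strings within distance $k_*$ of $z_{\le t}$. By Theorem~\ref{thm:util}, it has probability at least $2/3-1/8>1/2$ under $\mu_t$. So the median is at most $\tau$. The lower bound is symmetric.
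\end{proof}

For example, suppose that $\A$ approximates a statistic $f\ge0$ within a factor $C$. The private output then lies between $C^{-1}\min f$ and $C\max f$, both taken over streams with at most $k$ replaced inputs. The factor $C$ need not be tunable, and $f$ may have any sensitivity.

\subsection{Near-Optimal Release of the Exact State}
If replacements are acceptable for a deterministic algorithm, a much simpler method gives a much smaller $k$. It runs the inverse sensitivity mechanism \cite{AD} along the intervals of the binary tree, starting each interval from a state that is already public. Let $t^-$ be $t$ with its lowest nonzero binary digit cleared. In this subsection $\Z$ may be infinite.

\begin{algorithm}[tb]
\caption{Private State Tree (\ptree)}\label{alg:tree}
\begin{algorithmic}[1]
\STATE Let $\hat\sigma_0$ be the initial state of $\A$
\FOR{$t=1$ to $T$}
\STATE Let $\Sigma_t$ be the set of states that $\A$ can reach at time $t$ from state $\hat\sigma_{t^-}$ at time $t^-$
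\STATE For $\sigma\in\Sigma_t$, let $h_\sigma$ be the minimum of $d_H(w,z_{(t^-,t]})$ over strings $w$ that lead from $\hat\sigma_{t^-}$ to $\sigma$
\STATE Output $\hat\sigma_t\in\Sigma_t$, sampled with probability proportional to $\exp(-\epsilon h_\sigma/(2D))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[\ptree\ Privacy and Utility]\label{thm:tree}
Let $\A$ be deterministic with $s$ bits of memory. Then \ptree\ (Algorithm~\ref{alg:tree}) is $\epsilon$-differentially private. With probability at least $1-\beta$, even for adaptively chosen inputs, for every $t$ there is a string $w$ such that
\[
\hat\sigma_t=\sigma(w)\qquad\text{and}\qquad d_H(w,z_{\le t})\le\frac{2D^2}{\epsilon}\Big(s+\ln\frac T\beta\Big).
\]
\end{thm}
\begin{proof}
{\bf Privacy:} Fix an output sequence. It determines the sets $\Sigma_t$, and its probability is a product over $t$. Factor $t$ depends on $z_\tau$ only if $\tau\in(t^-,t]$. These intervals have at most $D$ different lengths, and intervals of equal length are disjoint. So at most $D$ factors depend on $z_\tau$. By Lemma~\ref{lem:em}, each changes by at most $e^{\epsilon/D}$.

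{\bf Utility:} At each step some state has $h_\sigma=0$, and $|\Sigma_t|\le2^s$. Hence, given the past, the sampled state has $h_\sigma>(2D/\epsilon)(s+\ln(T/\beta))$ with probability at most $\beta/T$. Suppose that this never happens. The chain $t,t^-,(t^-)^-,\dots,0$ divides $(0,t]$ into at most $D$ intervals. Concatenating the minimizing strings for these intervals gives $w$.
\end{proof}

\section{Discussion}
\subsection{Lower Bounds}
Some dependence on nearby inputs is unavoidable. Suppose that two inputs differ in at most $1/\epsilon$ positions, and that the outputs of $\A$ on them are $2\alpha$ apart. Since $e/4<3/4$, no $\epsilon$-differentially private algorithm has error below $\alpha$ with probability $3/4$ on both. A packing argument in the style of \cite{HT} shows that the radius must also grow with the memory.

\begin{thm}[Memory Lower Bound]\label{thm:lower}
Let $s\ge2$ and $T\ge2s$ be integers. There is a deterministic algorithm $\A$ with $s+\lceil\log_2(T+1)\rceil$ bits of memory and outputs in $\{0,1\}$ that has the following property. Suppose that an $\epsilon$-differentially private algorithm, on every input and with probability at least $1/2$, outputs at all steps a point of $\conv\{\A(w):d_H(w,z_{\le t})\le k\}$, where $k$ is an integer. Then
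\[
2k+1\ge\min\{T/2,\ (s-1)\ln2/\epsilon\}.
\]
\end{thm}
\begin{proof}
Let $\Z=\{0,1\}^s\cup\{\bot\}$. The algorithm $\A$ runs the majority vote of \cite{BM} on the non-null inputs. This stores one candidate and one counter, and the candidate equals the strict majority whenever there is one. At step $t$, $\A$ outputs bit $t\bmod s$ of the candidate.

Let $n=2k+1$, and assume that $n<T/2$. For $v\in\{0,1\}^s$, consider $n$ copies of $v$ followed by null records. After at most $k$ replacements, $v$ is still the strict majority at all steps $t\ge n$. So with probability at least $1/2$, the outputs at steps $n,\dots,n+s-1$ spell out $v$. On the all-null input, this event has probability at least $e^{-\epsilon n}/2$. The $2^s$ events are disjoint, so $2^{s-1}e^{-\epsilon n}\le1$.
\end{proof}

Erasures are a special case of replacements, so this bound applies to Theorems~\ref{thm:erase}, \ref{thm:rand} and \ref{thm:tree}. Taking $s=\lfloor T/2\rfloor$ shows that without a memory bound, $k=\Omega(T)$ is necessary.

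The convex hull in Theorem~\ref{thm:erase} is needed as well. Let $\A$ output its first non-null input, and let the inputs be independent and uniform on $2^s$ non-null values. For $k<T$, an exact leave-$k$-out output at step $T$ equals one of $z_1,\dots,z_{k+1}$. A private output equals a given $z_\tau$ with probability at most $e^\epsilon2^{-s}$. Success with probability $1/2$ would therefore require $k+1\ge2^{s-1}e^{-\epsilon}$.

\subsection{Application to Online Learning}\label{sec:app}
In online convex programming, $z_t$ describes a convex cost $f_t$ on a convex set $\mathcal C$. The learner plays a fixed $\x_1\in\mathcal C$, and then $\x_{t+1}=\A(z_{\le t})\in\mathcal C$. Its regret on the realized costs is $\R_\A(T)=\sum_tf_t(\x_t)-\min_{\x\in\mathcal C}\sum_tf_t(\x)$.

\begin{corollary}[Regret]
Let $\A$ be a deterministic learner with $s$ bits of memory. For each bound below, some $\epsilon$-differentially private learner has regret at most that bound with probability at least $1-\beta$.
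\begin{enumerate}
\item[(a)] With no further assumption, and with $k$ as in Theorem~\ref{thm:erase}(a),
\[
\R_\A(T)+\sum_{t=2}^T\max_{|S|\le k}\Big[f_t\big(\A(z_{\le t-1}^S)\big)-f_t(\x_t)\Big].
\]
\item[(b)] If, in some norm, the costs are $L$-Lipschitz and changing one input moves $\x_{t+1}$ by at most $\lambda/t$,
\[
\R_\A(T)+O\big(\epsilon^{-1}L\lambda\,(s+\log(T/\beta))\log^3T\big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:erase}(a) and the convexity of $f_t$. For (b), play the output attached to $\hat\sigma_t$. With $k$ the radius in Theorem~\ref{thm:tree}, this point is within $k\lambda/t$ of $\x_{t+1}$. Multiply by $L$ and sum over $t$.
\end{proof}

Part (b) is the setting of \cite{JKT}, whose overhead is $\tilde O(\sqrt{dT})$ under $(\epsilon,\delta)$-privacy. Both parts compare the two learners step by step, so they also transfer guarantees against changing comparators. We do not claim new minimax rates for the standard classes of losses.

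Finally, we return to least squares. Let $z_t=(\bm v_t,y_t)$ have integer entries of magnitude at most $2^b$, with $\bot=(\bm0,0)$. The learner stores $V_t=\sum_{\tau\le t}\bm v_\tau\bm v_\tau^\top$ and $\bm u_t=\sum_{\tau\le t}y_\tau\bm v_\tau$, which takes $O(d^2(b+\log T))$ bits. It outputs $\x_{t+1}=V_t^{+}\bm u_t$, where $V_t^+$ is the pseudoinverse.

\begin{corollary}[Online Least Squares]
There is an $\epsilon$-differentially private online algorithm, and a number $k=\poly(d,b,\log(T/\beta))/\epsilon$, such that the following holds with probability at least $1-\beta$. At any step where $V_t$ is invertible, let $h_t=\max_{\tau\le t}\bm v_\tau^\top V_t^{-1}\bm v_\tau$ be the largest leverage and $r_t=\max_{\tau\le t}|y_\tau-\bm v_\tau^\top\x_{t+1}|$ the largest residual. If $kh_t\le1/2$, then
\[
\|V_t^{1/2}(\hat\x_{t+1}-\x_{t+1})\|_2\le2k\sqrt{h_t}\,r_t .
\]
\end{corollary}
\begin{proof}
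Let $V'$ and $\x'$ be the matrix and the solution after erasing a set $S$ of at most $k$ inputs. Then $V'\succeq(1-kh_t)V_t\succeq V_t/2$, and
\[
V'(\x'-\x_{t+1})=-\sum_{\tau\in S}\bm v_\tau(y_\tau-\bm v_\tau^\top\x_{t+1}).
\]
Since $\|V_t^{1/2}V'^{-1}V_t^{1/2}\|_2\le2$ and $\|V_t^{-1/2}\bm v_\tau\|_2\le\sqrt{h_t}$, the stated bound holds for $\x'$. It passes to convex combinations, so Theorem~\ref{thm:erase}(a) completes the proof.
\end{proof}

The algorithm uses no regularizer, and it is not told the leverages, the residuals or the condition number. The range of the data enters only through its bit length.

\section{Conclusions}
We showed that every deterministic online algorithm with small memory has a private counterpart that stays in the convex hull of its leave-$k$-out outputs, where $k$ is polynomial in the memory, the dimension and $\log T$. Stability is then needed only for accuracy, and only on the data that actually occurs.

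Three questions remain open. The exponents in Theorems~\ref{thm:erase} and~\ref{thm:rand} are large, and only Theorem~\ref{thm:tree} is known to be nearly tight. We do not know whether Theorem~\ref{thm:rand} holds with erasures in place of replacements. Lastly, our algorithms search over hypothetical inputs, and it would be useful to identify classes of learners for which this can be done in polynomial time.

\end{document}
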